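# Calibration with Fewer Examples than Annotators: Minimax Sample Complexity under Unknown Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When calibration is assessed from noisy annotations, the annotators' error rates must be learned without true labels. Hanada and Futami (2026) obtain upper bounds for a fixed number $K$ of annotators by estimating each noise channel. For any fixed number of bins, we determine the minimax number of examples up to constants, jointly in $K$, the total strength of the annotators, the separation of the predictor, and the target accuracy. For an informative predictor and a crowd of fixed total strength, order $K^{2/3}$ examples are necessary and sufficient, both to evaluate calibration and to recalibrate. This can be too few to estimate the reliability of any given annotator. The lower bound persists when no annotator is worse than random. For a weak predictor the requirement rises to order $K$, or to $K^{3/4}$ up to a logarithmic factor when no annotator is worse than random.

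## 1 Introduction

A predicted probability is calibrated if it matches the frequency of the outcome it predicts. In crowdsourcing that outcome is unobserved, and one has only the answers of $K$ annotators with unknown error rates. Hanada and Futami (2026) showed that calibration can still be checked. They estimate each annotator's noise channel, invert it, and use the corrected labels to estimate the expected calibration error (ECE) and to recalibrate. Their rates are upper bounds for fixed $K$, with channel gaps bounded away from zero.

This leaves open how much the unknown channels must cost. The question is sharpest for a large crowd of weak annotators. If every gap is of order $K^{-1/2}$, the crowd is about as informative as one good annotator. With known channels, the required number of examples then does not grow with $K$. Estimating even one such gap, however, takes order $K$ examples.

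We show that the minimax cost lies strictly between these extremes, because the predictor under evaluation helps to weight the annotators. Covariances between its scores and the annotations give weights that are individually almost pure noise. After $K^{2/3}$ examples they are collectively good enough to produce an accurate corrected label, and no procedure can do with fewer.

The paper makes three contributions.

1. **Sample complexity.** We give matching upper and lower bounds for evaluation and recalibration, with no logarithmic gap (Theorem 1). We also treat crowds in which no annotator is worse than random (Theorem 2).
2. **Lower bounds.** We compare a calibrated and a miscalibrated model in which the annotators are informative under both. One argument uses a sparse random graph (Proposition 1). The other uses a general Fisher-information inequality for mixtures of i.i.d. laws (Lemma 2).
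3. **An optimal procedure.** A polynomial-time algorithm attains the bound of Theorem 1 without estimating individual channels (Theorem 3).

**Related work.** The annotation model is due to Dawid and Skene (1979), and identification from groups with different prevalences to Hui and Walter (1980). Our procedure combines known ingredients: spectral weighting of annotators (Ghosh et al., 2011; Karger et al., 2014), division into three blocks (Zhang et al., 2016), and third-moment estimation of the class proportion (Jaffe et al., 2015). Steinhardt and Liang (2016) use three conditionally independent views to estimate risk without labels. Schmidt and Zdeborová (2018) study label recovery with gaps of order $K^{-1/2}$ and a number of examples proportional to $K$. For weak-signal rates in other latent-variable models, see Abraham et al. (2023) and Balanov et al. (2026).

The closest precedent for our upper bound is Kong and Valiant (2018), who estimate unexplained variance in regression from fewer examples than dimensions. Their third-order error term has the same form as our $K/n^{3/2}$, in a setting with observed labels.

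Our first lower bound builds on the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). Those papers bound reconstruction by connection probabilities. Here the decisive event is that an example is connected to the predictor by *three* disjoint paths. Testing between two planted models has also been studied for low-degree tests (Skeja et al., 2026), whereas our bounds apply to all procedures. We know of no earlier determination of how the sample complexity of calibration depends on the number of unknown channels.

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathrm{TV}$ for total variation, and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. A *sign* is a random variable with values in $\{-1,1\}$.

### 2.1 Calibration error

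Let $Y\in\{0,1\}$ be the true label and $Z=f(X)\in[0,1]$ the score of a fixed predictor. Fix a partition $\mathcal B=\{B_1,\dots,B_M\}$ of $[0,1]$, and define
$$
\mathrm{ECE}(f)=\mathbb E\big|\mathbb E[Y\mid Z]-Z\big|,\qquad
\mathrm{ECE}_{\mathcal B}(f)=\sum_{\ell=1}^M\big|\mathbb E[(Y-Z)\mathbf 1(Z\in B_\ell)]\big|.
$$
Put $\mu=P(Y=1)$ and $v=\mu(1-\mu)$. The score group is $G=\mathbf 1(Z\ge1/2)$.

### 2.2 Annotation model and tasks

We observe i.i.d. copies of $(Z,A)$, where $A=(A_1,\dots,A_K)\in\{0,1\}^K$. We keep both modeling assumptions of Hanada and Futami.

**Assumption 1 (Independent class-conditional noise).** Given $(Y,Z)$, the annotations are independent and $\mathbb E[A_j\mid Y,Z]=a_j+\delta_jY$.

The $a_j$ and the *gaps* $\delta_j$ are unknown. Order the squared gaps as $\delta_{(1)}^2\ge\dots\ge\delta_{(K)}^2$.

**Definition 1 (Model classes).** The class $\mathcal P$ consists of the laws satisfying Assumption 1 and
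$$
\tfrac14\le\mu\le\tfrac34,\qquad \operatorname{Cov}(Y,G)\ge\gamma,\qquad \sum_{j\ge3}\delta_{(j)}^2\ge\lambda .
$$
The subclass $\mathcal P_+$ also requires $\delta_j\ge0$ for all $j$.

The *separation* $\gamma$ measures how informative the predictor is and fixes the label orientation. The *strength* $\lambda$ quantifies the requirement that at least three annotators be informative.

**Definition 2 (Sample complexity).** *Evaluation* asks for a number within $\varepsilon$ of $\mathrm{ECE}_{\mathcal B}(f)$. *Recalibration* asks for a map $g:[0,1]\to[0,1]$ with $\mathrm{ECE}(g\circ f)\le\varepsilon$. For either task, $n^*$ is the least sample size at which some procedure succeeds with probability at least $3/4$ under every law in $\mathcal P$. Procedures may be randomized and may depend on $K,\lambda,\gamma,\varepsilon$. The corresponding quantity for $\mathcal P_+$ is $n_+^*$.

All results hold for both tasks. Throughout, $K\ge3$, $0<\lambda\le K/48$, $0<\gamma\le1/20$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/12$ is a small universal constant. Write
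$$
\bar\lambda=\min(\lambda,1),\qquad N=K/\lambda^2 .
$$
The number $N$ is the order of the spectral threshold for a rank-one signal of strength $\lambda$ in dimension $K$ (Baik et al., 2005).

## 3 Sample Complexity

**Theorem 1 (Minimax sample complexity).** We have $c\,\Phi\le n^*\le CM\,\Phi$, where
$$
\Phi=\frac1{\gamma^2\bar\lambda}+\frac1{\varepsilon^2\bar\lambda^2(\gamma^2+\bar\lambda)}+\min\Big\{N,\ \frac1{\gamma^2}\Big(\frac N\varepsilon\Big)^{2/3}\Big\}. \tag{1}
$$

The lower bound is proved in Appendix A.3 and the upper bound in Appendix B.3.

**Remark 1 (The three terms).** The first term is the cost of deciding which latent class is positive. The second is the cost of estimating the class proportion once good annotator weights are available. The third is the cost of finding such weights, either from the crowd alone or with the predictor's help.

For three annotators with $|\delta_j|\ge\delta$, Eq. (1) has order $\gamma^{-2}\delta^{-2}+\varepsilon^{-2}\delta^{-4}(\gamma^2+\delta^2)^{-1}$. With known channels, order $\varepsilon^{-2}\delta^{-2}$ suffices.

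The next result shows that growth in $K$ is not caused solely by annotators who are worse than random.

**Theorem 2 (Nonnegative gaps).** Let $\Psi(x)=\min\{(x/(\gamma\varepsilon))^{2/3},\ x^{3/4}\varepsilon^{-1/2}\}$. Then
$$
n_+^*\ge c\Big(\frac1{\varepsilon^2\bar\lambda^2(\gamma^2+\bar\lambda)}+\Psi(N)\Big).
$$
If $\lambda$ exceeds a universal constant $\lambda_0\ge 1$, then also $n_+^*\le CM\big(\varepsilon^{-2}+\Psi(N\log K)\big)$.

The proof is in Appendices A.4 and B.4.

**Corollary 1 (Informative predictor).** For fixed $\gamma$ and $M$,
$$
n^*\asymp n_+^*\asymp\frac1{\bar\lambda^2\varepsilon^2}+\Big(\frac K{\lambda^2\varepsilon}\Big)^{2/3}.
$$

*Proof.* The upper bounds follow from Theorem 1 and $n_+^*\le n^*$. Put $x=(N/\varepsilon)^{2/3}$. If $N\ge x$, then $N^{3/4}\varepsilon^{-1/2}=N^{1/4}x^{3/4}\ge x$, so $\Psi(N)\ge x$. If $N<x$, then $x<\varepsilon^{-2}$. Theorem 2 gives the lower bound in both cases. ∎

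For fixed $\lambda$ as well, the minimax error therefore has order $n^{-1/2}+Kn^{-3/2}$ whenever this quantity is small. In particular, the root-$n$ rate is attainable exactly when $K=O(n)$. Table 1 summarizes the dependence on $K$.

*Table 1. Order of the sample complexity for fixed $\lambda>\lambda_0$, $\varepsilon$ and $M$.*

| Gaps | $\gamma$ fixed | $\gamma=K^{-1/4}$ |
|---|---|---|
| Any signs | $K^{2/3}$ | $K$ |
| Nonnegative | $K^{2/3}$ | between $K^{3/4}$ and $(K\log K)^{3/4}$ |

**Remark 2 (Unbinned ECE).** The lower bounds also hold for estimating $\mathrm{ECE}(f)$, even if $z\mapsto\mathbb E[Y\mid Z=z]-z$ is 1-Lipschitz on the support of $Z$. Under that condition, equal-width binning changes the target by at most $1/M$. Table 1 thus applies to $\mathrm{ECE}(f)$ too.

**Remark 3 (Comparison with channel inversion).** The bound in Theorem 1 of Hanada and Futami is at least $\widehat B/\sqrt n+d_{\rm ch}$, where for convex weights $\hat\alpha$
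$$
\widehat B=\sum_j\frac{\hat\alpha_j}{\hat\delta_j},\qquad d_{\rm ch}=\sum_j\hat\alpha_j\frac{\max(|\hat a_j-a_j|,|\hat b_j-b_j|)}{\hat\delta_j}.
$$
Here $b_j=a_j+\delta_j$ and $\hat\delta_j=\hat b_j-\hat a_j>0$. The triangle inequality gives $1\le\widehat B\max_j|\delta_j|+2d_{\rm ch}$. If all gaps are of order $K^{-1/2}$, that bound therefore stays above a constant for $n\le K$, whichever channel estimator is used.

## 4 Lower Bounds

### 4.1 A hard family

For $\mu\in[1/4,3/4]$, let $V=(Y-\mu)/\sqrt v$. Then $\mathbb EV=0$, $\mathbb EV^2=1$ and $|V|\le\sqrt3$ for every $\mu$. For a finite vector $\theta$ with entries in $[-1/4,1/4]$, let $W_j$ be signs that are independent given $Y$, with means $\theta_jV$. Their density relative to the uniform law is
$$
p_{\mu,\theta}(w)=\mathbb E_\mu\prod_j(1+\theta_jVw_j). \tag{2}
$$
Let $\mathcal I(\mu,\theta)$ be its Fisher information in $\mu$. Let $e_k(\theta)$ be the $k$th elementary symmetric polynomial of the *squares* $\theta_j^2$.

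**Lemma 1 (Information in one example).** In every dimension, $\mathcal I(\mu,\theta)\le Ce_3(\theta)$.

The proof is in Appendix A.1. Thus information about $\mu$ requires three responses on the same example.

To obtain an annotation model, use indices $0,\dots,K$ and set
$$
\theta_0=5\gamma,\qquad Z=\frac{1+\theta_0W_0}2,\qquad A_j=\frac{1+W_j}2 . \tag{3}
$$
Assumption 1 holds with $\delta_j=\theta_j/(2\sqrt v)$, so $|\delta_j|\ge|\theta_j|$. Also $\operatorname{Cov}(Y,G)=\theta_0\sqrt v/2\ge\gamma$. The law of $Z$ does not depend on $\mu$, and
$$
\mathbb E[Y\mid W_0]=\mu+\theta_0\sqrt v\,W_0 .
$$
The predictor is perfectly calibrated at $\mu=1/2$. At $\mu=1/2+3\varepsilon$ it has $\mathrm{ECE}(f)\ge\mathrm{ECE}_{\mathcal B}(f)\ge3\varepsilon$.

Given a prior on $(\theta_1,\dots,\theta_K)$, let $Q_\mu$ be the resulting mixture law of $n$ examples.

### 4.2 Gaps of unknown sign

**Proposition 1 (Random signs).** Let $\theta_j=\sigma_j\sqrt{3\lambda/K}$ for $j\ge1$, with independent fair signs $\sigma_j$. If $n\le cN$, then
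$$
\mathrm{TV}^2(Q_{1/2},Q_{1/2+3\varepsilon})\le C\,(n/N)^2\,(1+n\gamma^6\varepsilon^2).
$$

The proof, in Appendix A.2, replaces the many weak responses by a sparse random set of strong ones. An example is then useful only if three disjoint paths join it to the predictor, and one counts such configurations.

### 4.3 Nonnegative gaps

Here we hide the informative annotators among uninformative ones. The following inequality holds for any prior on a nuisance parameter. It reduces the information in a whole sample to the information in one example, given the others.

**Lemma 2 (Fisher information of a mixture).** Let $\theta$ have a finitely supported prior that does not depend on $\mu$. Given $\theta$, let $O_1,O_2,\dots$ be i.i.d. on a finite set, with a positive density $p_{\mu,\theta}$ that is smooth in $\mu$. Let $I_n$ be the Fisher information in $\mu$ of the marginal law of $O_{1:n}$, and put
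$$
\ell_i=\partial_\mu\log p_{\mu,\theta}(O_i),\qquad F_t=\mathbb E\big[\mathbb E[\ell_1\mid O_{1:t}]^2\big].
$$
Then $I_n\le4nF_{2n}$.

The proof and its application are in Appendix A.4.

## 5 Evaluation and Recalibration

**Estimation idea.** For a unit vector $w$, the statistic $w^\top A$ has conditional variance at most $1/4$. Its conditional mean is affine in $Y$ with slope $\beta(w)=w^\top\delta$. We learn weights on three disjoint blocks of annotators with squared slopes at least of order
$$
s=\begin{cases}\bar\lambda,& n\ge C_0N,\\ \min(\bar\lambda,\ n\gamma^2/N),& n<C_0N,\end{cases}
$$
where $C_0$ is a large universal constant. We then invert the channel of one block as a whole.

**Algorithm 1 (Corrected label from $5n$ examples, $n$ even).**

1. Draw 125 independent uniform assignments of the annotators to three blocks.
2. On $2n$ examples, compute a weight vector supported on each block. Use covariances with $G$ if $n<C_0N$, and singular vectors otherwise (Appendix B.2).
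3. On $2n$ new examples, estimate $\operatorname{Cov}(w^\top A,G)$ for each vector. Keep the assignment whose smallest absolute estimate is largest. Choose the signs of its vectors $w_1,w_2,w_3$ to make the estimates positive.
4. Set $T_k=w_k^\top A$, replacing $T_3$ by $G$ if $\gamma^2>s$. On the last $n$ examples, compute the mean $\bar T_1$, the covariances $\hat C_{kl}$, and the mixed third central moment $\hat C_{123}$. Put
$$
\hat t=\frac{\hat C_{123}}{(\hat C_{12}\hat C_{13}\hat C_{23})^{1/2}},\qquad
\hat\mu=\frac12\Big(1-\frac{\hat t}{\sqrt{\hat t^2+4}}\Big),\qquad
\hat\beta=\Big(\frac{\hat C_{12}\hat C_{13}}{\hat C_{23}\,\hat\mu(1-\hat\mu)}\Big)^{1/2}.
$$
Return $\widehat U=\hat\mu+(T_1-\bar T_1)/\hat\beta$, or zero if this is undefined.

Step 4 is the classical three-view inverse, which Hanada and Futami use for identification.

**Theorem 3 (Corrected label).** Let $n\ge C_0\Phi$. Under every law in $\mathcal P$, with probability at least $0.9$, the output satisfies on a new example
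$$
\big|\mathbb E[\widehat U\mid Y,Z]-Y\big|\le\varepsilon,\qquad \operatorname{Var}(\widehat U\mid Y,Z)\le C/s. \tag{4}
$$

The proof is in Appendix B.2.

This label can be inserted into the estimators of Hanada and Futami. On $n'$ further examples, let $u_\ell,z_\ell,q_\ell$ be the sample means of $\widehat U\mathbf 1(Z\in B_\ell)$, $Z\mathbf 1(Z\in B_\ell)$ and $\mathbf 1(Z\in B_\ell)$. Let $\widehat{\mathrm{ECE}}=\sum_\ell|u_\ell-z_\ell|$. On $B_\ell$, let $\hat g$ equal the projection of $u_\ell/q_\ell$ onto $[0,1]$, or zero if the bin is empty.

**Proposition 2 (Evaluation and histogram recalibration).** Let $g_{\mathcal B}$ equal $\mathbb E[Y\mid Z\in B_\ell]$ on $B_\ell$. Under Eq. (4), with probability at least $0.9$, each of
$$
|\widehat{\mathrm{ECE}}-\mathrm{ECE}_{\mathcal B}(f)|,\qquad \mathbb E|\hat g(Z)-g_{\mathcal B}(Z)|,\qquad \mathrm{ECE}(\hat g\circ f)
$$
is at most $\varepsilon+C\sqrt{M/(sn')}$.

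The proof is in Appendix B.3. The middle bound shows that recalibration keeps the predictor's resolution at the level of the bins.

## 6 Conclusion and Limitations

Unknown annotation noise has an unavoidable cost, given by Eq. (1). For an informative predictor and fixed total strength, this cost grows as $K^{2/3}$. It is incurred even when one only tests for perfect calibration.

The analysis assumes binary labels, class proportions bounded away from zero and one, and a response from every annotator on every example. The procedures use $\lambda$ and $\gamma$, and neither the constants nor the dependence on $M$ is optimized. For nonnegative gaps and vanishing $\gamma$, Theorem 2 leaves a logarithmic gap. Its upper bound also requires $\lambda>\lambda_0$ and uses exhaustive search.

# Supplementary Material

## A Lower Bounds: Statements and Proofs

**Reduction to testing.** In the family (3), no output is correct both at $\mu=1/2$ and at $\mu=1/2+3\varepsilon$. For evaluation, the targets differ by at least $3\varepsilon$. For recalibration, $\mathrm{ECE}(g\circ f)\ge|\mu-\mathbb Eg(Z)|$, and the law of $Z$ is common to both models.

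Suppose the prior gives mass at least $31/32$ to the model class. A valid procedure then succeeds with probability above $0.72$ under each mixture. Since the sets of correct outputs are disjoint,
$$
\mathrm{TV}(Q_{1/2},Q_{1/2+3\varepsilon})\ge0.44. \tag{A.1}
$$
We also use the standard bound for a smooth family with Fisher information $I$:
$$
\mathrm{TV}^2(Q_\mu,Q_{\mu'})\le H^2(Q_\mu,Q_{\mu'})\le\tfrac14(\mu-\mu')^2\sup I. \tag{A.2}
$$

### A.1 Proof of Lemma 1

Put $L=\|\theta\|^2$, and note that $|\theta_jV|\le1/2$.

Suppose $L\le1$. We have $1+x\ge e^{x-x^2}$ for $|x|\le1/2$. For each $w$, the event $V\theta^\top w\ge0$ has probability at least $1/4$. Hence $p_{\mu,\theta}(w)\ge e^{-3}/4$. Expanding Eq. (2) gives
$$
p_{\mu,\theta}(w)=\sum_{S}\kappa_{|S|}(\mu)\prod_{j\in S}\theta_jw_j,\qquad \kappa_k(\mu)=\mathbb E_\mu V^k .
$$
The moments $\kappa_0,\kappa_1,\kappa_2$ are constant, and $|\kappa_k'|\le C^k$ on $[1/4,3/4]$. Also $(k+1)e_{k+1}\le Le_k$, so $e_k\le6e_3/k!$ for $k\ge3$. By Parseval's identity,
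$$
\mathcal I(\mu,\theta)\le C\sum_{k\ge3}(\kappa_k')^2e_k(\theta)\le Ce_3(\theta).
$$

Suppose $L>1$. Revealing $Y$ can only increase Fisher information, and the information in $(Y,W)$ is
$$
\frac1v+\sum_j\mathbb E\frac{\theta_j^2(\partial_\mu V)^2}{1-\theta_j^2V^2}\le C(1+L). \tag{A.3}
$$
Since $\theta_j^2\le1/16$, we have $6e_3\ge L(L-\frac1{16})(L-\frac18)\ge L/2$. This proves the claim. ∎

### A.2 Proof of Proposition 1

We use the following $\chi^2$ form of the channel comparison behind information percolation.

**Lemma A.1 (Thinning).** Let $S$ be a bounded random variable, let $(x_e)$ be a finite random vector with entries in $[-1/2,1/2]$, and let $p_e\in[0,1]$. Given $(S,x)$, generate all the following variables independently:

- $W_e$ is a sign with mean $\sqrt{p_e}\,x_e$;
- $\widetilde W_e$ is an erasure symbol with probability $1-p_e$, and otherwise a sign with mean $x_e$.

Then $\mathbb E\big[\mathbb E[S\mid W]^2\big]\le\mathbb E\big[\mathbb E[S\mid\widetilde W]^2\big]$.

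*Proof.* Replace the observations one at a time. Condition on the current observations $\mathcal F$ at all coordinates except $e$. Put $\bar x=\mathbb E[x_e\mid\mathcal F]$ and $b=\operatorname{Cov}(S,x_e\mid\mathcal F)$. Every function of a sign is affine, so
$$
\operatorname{Var}\big(\mathbb E[S\mid\mathcal F,W_e]\,\big|\,\mathcal F\big)=\frac{p_eb^2}{1-p_e\bar x^2}\le\frac{p_eb^2}{1-\bar x^2}=\operatorname{Var}\big(\mathbb E[S\mid\mathcal F,\widetilde W_e]\,\big|\,\mathcal F\big).
$$
Add $\mathbb E[S\mid\mathcal F]^2$ to both sides and take expectations. ∎

*Passing to a sparse graph.* Let a fair sign $S$ select between the two values of $\mu$. Put $\sigma_0=1$ and $x_{ij}=\sigma_jV_i/4$ for example $i$ and column $j\in\{0,\dots,K\}$. The data have the form in Lemma A.1, with retention probabilities
$$
q=400\gamma^2\quad(j=0),\qquad p=48\lambda/K\quad(j\ge1).
$$
The unerased pairs form a random bipartite graph $\Gamma$, independent of all latent variables. Let $H_\Gamma^2$ be the squared Hellinger distance between the two laws of the retained signs, given $\Gamma$.

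For two equally likely laws $P,Q$ of an observation, the posterior mean of $S$ has first absolute moment $\mathrm{TV}(P,Q)$. Its second moment is $\frac12\sum(P-Q)^2/(P+Q)\le\min(1,H^2(P,Q))$. Lemma A.1 therefore gives
$$
\mathrm{TV}^2(Q_{1/2},Q_{1/2+3\varepsilon})\le\mathbb E\min(1,H_\Gamma^2). \tag{A.4}
$$

*Pruning.* Repeatedly delete a vertex of degree at most one, other than column $0$. Call what remains the *core*.

When a leaf is deleted, its latent variable ($V_i$ or $\sigma_j$) affects only one edge of the current graph. Under either hypothesis, this variable has mean zero and is independent of the other latent variables. The sign on that edge is therefore fair and independent of the signs on the remaining edges. By induction, $H_\Gamma^2$ equals the squared Hellinger distance on the core.

Let $d_i$ be the core degree of example $i$. Given $\sigma$, the examples are independent, and example $i$ has density (2) with $d_i$ coordinates equal to $\pm1/4$. The distance $H^2$ is jointly convex and subadditive over products. Lemma 1 and Eq. (A.2) thus give
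$$
H_\Gamma^2\le C\varepsilon^2\sum_i\binom{d_i}3. \tag{A.5}
$$

*Counting.* Put $r=nKp^2=2304\,n/N$, which we may assume is at most $1/4$. Let $\mathcal E$ be the event that $\Gamma$ has no cycle avoiding column $0$. Counting cycles of length $2k$ gives $P(\mathcal E^c)\le\sum_{k\ge2}r^k\le2r^2$.

On $\mathcal E$, start at example $i$ along any core edge and walk in the core without backtracking, stopping at column $0$. Every other core vertex has degree at least two, and no vertex can be revisited, so the walk reaches column $0$. Walks that start along different edges meet only at their endpoints, since otherwise they would form a cycle avoiding column $0$. Hence $\sum_i\binom{d_i}3$ is at most the number of triples of internally disjoint paths in $\Gamma$ from a common example to column $0$.

From a given example, there are at most $(nK)^k$ possible paths through $k$ annotator columns. Each is present with probability $qp^{2k}$. The total probability of those with $k\ge1$ is at most
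$$
\rho=q\sum_{k\ge1}r^k\le\min(q,\,2qr).
$$
At most one path in a triple has $k=0$, and edge-disjoint paths occur independently. Therefore
$$
\mathbb E\Big[\mathbf 1(\mathcal E)\sum_i\binom{d_i}3\Big]\le n(q\rho^2+\rho^3)\le8nq^3r^2 .
$$
Eqs. (A.4) and (A.5) now bound the squared total variation by $2r^2+C\varepsilon^2nq^3r^2$. ∎

### A.3 Lower bound in Theorem 1

It suffices to treat each term of Eq. (1) separately. Whenever $|\theta_j|=\sqrt{3\lambda/K}$ for all $j\ge1$, the strength condition holds, because $3(K-2)/K\ge1$.

*Third term.* Proposition 1 contradicts Eq. (A.1) if $n\le c\min\{N,\gamma^{-2}(N/\varepsilon)^{2/3}\}$.

*Second term.* Take $\theta_j=\sqrt{3\lambda/K}$ deterministically for $j\ge1$. By Lemma 1, the information in $n$ examples satisfies
$$
I_n\le Cn(\gamma^2\lambda^2+\lambda^3). \tag{A.6}
$$
For $\lambda\le1$, Eqs. (A.1) and (A.2) give the claim. For $\lambda>1$, keep $(Y,Z)$ as in Eq. (3) and set every $A_j=Y$. Eq. (A.3), applied to $(Y,W_0)$, gives $I_n\le Cn$ and hence $n\ge c/\varepsilon^2$. Both constructions lie in $\mathcal P_+$.

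*First term.* Use the score $Z=(1+W_0)/4$, which leaves $G$ unchanged. Compare the model with $\mu=1/4$ and $\theta_j=\sqrt{3\lambda/K}$ to the model with $\mu=3/4$ and $\theta_j=-\sqrt{3\lambda/K}$, for $j\ge1$. Both have $\theta_0=5\gamma$ and lie in $\mathcal P$.

The binned and unbinned calibration errors are at most $1/4$ in the first model and at least $1/2$ in the second. The class proportions differ by $1/2$, while the score laws agree. So no output is correct in both models, for either task.

The variable $-V$ in the second model has the law of $V$ in the first. Thus $W_{1:K}$ has the same law in both. The conditional means of $W_0$ are $\pm\theta_0\bar V$, where $\bar V=\mathbb E[V\mid W_{1:K}]$ is computed in the first model.

Apply Lemma A.1 with $S=V$. The posterior mean of $V$ vanishes when every response is erased, so $\mathbb E\bar V^2\le\min(1,48\lambda)$. Signs with means $\pm x$ are at squared Hellinger distance at most $2x^2$. The two laws of $n$ examples therefore satisfy $H^2\le Cn\gamma^2\bar\lambda$. As in Eq. (A.1), this must be at least a constant. ∎

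### A.4 Lemma 2 and the lower bound in Theorem 2

*Proof of Lemma 2.* Fix $t\ge2$ and let $u_i=\mathbb E[\ell_i\mid O_{1:t}]$. The score function of the marginal law is $\sum_iu_i$, so
$$
I_t=tF_t+t(t-1)\,\mathbb E[u_1u_2].
$$
Define $u_1'=\mathbb E[\ell_1\mid O_1,O_{3:t}]$ and $u_2'=\mathbb E[\ell_2\mid O_2,O_{3:t}]$.

Since $\mathbb E[\ell_1\mid\theta,O_{2:t}]=0$, we have $\mathbb E[u_1u_2']=\mathbb E[\ell_1u_2']=0$. Likewise $\mathbb E[u_1'u_2]=0$. Given $(\theta,O_{3:t})$, the variables $u_1',u_2'$ are i.i.d., so $\mathbb E[u_1'u_2']\ge0$. Consequently
$$
\mathbb E[u_1u_2]\le\mathbb E[(u_1-u_1')(u_2-u_2')]\le\mathbb E(u_1-u_1')^2=F_t-F_{t-1}.
$$
The last equality holds because $u_1'$ is a conditional expectation of $u_1$. We obtain
$$
I_t/t\le tF_t-(t-1)F_{t-1}.
$$
Sum over $n<t\le2n$. Since $I_t\ge I_n$, this gives $I_n/2\le2nF_{2n}$. ∎

*Lower bound in Theorem 2.* The first summand was obtained in Appendix A.3. For small $\varepsilon_0$, it implies that a valid procedure has $n\ge\max(1,1/\lambda)$. It remains to find a prior, with mass at least $31/32$ on $\mathcal P_+$, such that for all $\mu$
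$$
I_n\le Cn\big[\gamma^2(n/N)^2+(n/N)^3\big]. \tag{A.7}
$$
Eqs. (A.1) and (A.2) then give $n\ge c\Psi(N)$.

Put $\pi=128n\lambda/K$. If $\pi>1$, then $\lambda<128n/N$, and Eq. (A.6) implies Eq. (A.7).

Otherwise, let the $\theta_j$ for $j\ge1$ be independent, equal to $\vartheta=1/(4\sqrt n)$ with probability $\pi$ and zero otherwise. The number of nonzero entries has mean $128n\lambda\ge128$. By Chebyshev's inequality, it is at least $64n\lambda$ with probability at least $31/32$. On that event the law lies in $\mathcal P_+$, because $(64n\lambda-2)\vartheta^2\ge\lambda$.

To bound $F_{2n}$, let $\mathcal G$ contain examples $2,\dots,2n$ together with their true labels. Given $\mathcal G$, the $\theta_j$ are independent. Let $\bar\theta$ be their vector of conditional means, with $\bar\theta_0=\theta_0$. Both $p_{\mu,\theta}$ and $\partial_\mu p_{\mu,\theta}$ are affine in each $\theta_j$. Thus $O_1$ has conditional density $p_{\mu,\bar\theta}$, and
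$$
\mathbb E[\ell_1\mid O_1,\mathcal G]=\frac{\partial_\mu p_{\mu,\theta}(O_1)}{p_{\mu,\theta}(O_1)}\bigg|_{\theta=\bar\theta}.
$$
Jensen's inequality and Lemma 1 give $F_{2n}\le\mathbb E\,\mathcal I(\mu,\bar\theta)\le C\,\mathbb Ee_3(\bar\theta)$.

Now condition only on the revealed labels. The $\bar\theta_j$, $j\ge1$, are then independent, with
$$
\bar\theta_j=\frac{\vartheta\pi\Lambda_j}{1-\pi+\pi\Lambda_j},\qquad \Lambda_j=\prod_{i=2}^{2n}(1+\vartheta V_iW_{ij}).
$$
Let $\mathbb E_0$ denote expectation under fair signs. Convexity gives $(1-\pi+\pi\Lambda)^{-1}\le1-\pi+\pi/\Lambda$, and $\mathbb E_0\Lambda_j=1\le\mathbb E_0\Lambda_j^2$. Hence
$$
\mathbb E\bar\theta_j^2=\vartheta^2\pi^2\,\mathbb E_0\frac{\Lambda_j^2}{1-\pi+\pi\Lambda_j}\le\vartheta^2\pi^2\,\mathbb E_0\Lambda_j^2\le\vartheta^2\pi^2(1+3\vartheta^2)^{2n}\le2\vartheta^2\pi^2 .
$$
It follows that $\sum_{j\ge1}\mathbb E\bar\theta_j^2\le\rho$, where now $\rho=2048\,n/N$. Independence gives $\mathbb Ee_3(\bar\theta)\le\theta_0^2\rho^2+\rho^3$. Lemma 2 then yields Eq. (A.7). ∎

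## B Upper Bounds: Statements and Proofs

Call an event *likely* if its probability, given everything held fixed, is at least $0.999$. Each proof intersects fewer than fifty such events.

We use one random-matrix bound (Vershynin, 2018, Theorem 4.4.5). If $\Xi$ is a $d\times r$ matrix with independent centered entries bounded by 2, then for all $t>0$,
$$
P\big(\|\Xi\|>C(\sqrt d+\sqrt r+t)\big)\le2e^{-t^2}. \tag{B.1}
$$

### B.1 Auxiliary lemmas

**Lemma B.1 (Three views).** Let $T_1,T_2,T_3$ be independent given $Y$. Suppose $\mathbb E[T_k\mid Y]=\mathbb ET_k+\beta_k(Y-\mu)$ with $\beta_k>0$, and $\operatorname{Var}(T_k\mid Y)\le1$. Put $s_k=\min(1,\beta_k^2)$. If $n\varepsilon^2s_1s_2s_3\ge C$, then the output of Step 4 likely satisfies
$$
|\mathbb E[\widehat U\mid Y]-Y|\le\varepsilon,\qquad\operatorname{Var}(\widehat U\mid Y)\le4/\beta_1^2.
$$

*Proof.* Let $R_k=(T_k-\mathbb ET_k)/\beta_k$, so that $\mathbb E[R_k^2\mid Y]\le2/s_k$. Products of one, two and three distinct $R_k$ have means $0$, $v$ and $v(1-2\mu)$. Their second moments are at most $8/(s_1s_2s_3)$.

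Put $\eta=(ns_1s_2s_3)^{-1/2}$. By Chebyshev's inequality, all seven sample means are likely within $O(\eta)$ of their expectations. On that event,
$$
\hat C_{kl}=\beta_k\beta_l(v+O(\eta)),\qquad \hat C_{123}=\beta_1\beta_2\beta_3\big(v(1-2\mu)+O(\eta)\big).
$$
Since $v\ge3/16$, we get $\hat t=t+O(\eta)$ with $t=(1-2\mu)/\sqrt v$. The identity $t^2+4=1/v$ gives $\hat\mu=\mu+O(\eta)$, and then $\hat\beta=\beta_1(1+O(\eta))$. Finally,
$$
\mathbb E[\widehat U\mid Y]=\hat\mu+(\beta_1/\hat\beta)(Y-\mu-\bar R_1)=Y+O(\eta),
$$
and the conditional variance is at most $\hat\beta^{-2}$. ∎

Split $2n$ examples into $n$ pairs and take differences within pairs. The differences of $A$ form an $n\times K$ matrix $D$. Those of $Y$ and $G$ form vectors $y$ and $\tilde g$. Given all labels and scores,
$$
D=y\delta^\top+\Xi,
$$
where $\Xi$ has independent centered entries, bounded by 2 and with variance at most 1. A subscript $\mathcal J$ restricts to the columns of a block $\mathcal J$.

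**Lemma B.2 (Guided weights).** Condition on the labels and scores. Let $h$ be a unit vector independent of $\Xi_{\mathcal J}$, and put $\tau=|h^\top y|$. If $\tau\|\delta_{\mathcal J}\|\ge C$, then the unit vector $w$ proportional to $D_{\mathcal J}^\top h$ likely satisfies
$$
\beta(w)^2\ge c\min\big(\|\delta_{\mathcal J}\|^2,\ \tau^2\|\delta_{\mathcal J}\|^4/K\big).
$$

*Proof.* Write $D_{\mathcal J}^\top h=\pm\tau\delta_{\mathcal J}+\xi$. Given $h$, the entries of $\xi$ are independent and centered, with variance at most 1. So it is likely that $\|\xi\|\le C\sqrt K$ and $|\xi^\top\delta_{\mathcal J}|\le\tau\|\delta_{\mathcal J}\|^2/2$. On this event,
$$
|\beta(w)|\ge\frac{\tau\|\delta_{\mathcal J}\|^2/2}{\tau\|\delta_{\mathcal J}\|+C\sqrt K}.\qquad∎
$$

**Lemma B.3 (Cross products).** Let $R=xz^\top+\Xi$ and $R'=x'z^\top+\Xi'$ each have at most $d$ rows and at most $r$ columns, where $d\le r$. Suppose all entries of $\Xi,\Xi'$ are independent, centered and bounded by 2, and that
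$$
\min(\|x\|,\|x'\|)^2\|z\|^2\ge C\sqrt{dr}.
$$
Then a leading left singular vector $u$ of $RR'^\top$ likely satisfies $|u^\top x|\ge\|x\|/2$.

*Proof.* We have
$$
RR'^\top=\|z\|^2xx'^\top+x(\Xi'z)^\top+(\Xi z)x'^\top+\Xi\Xi'^\top.
$$
The first term has norm $\omega=\|z\|^2\|x\|\|x'\|$. By Markov's inequality, it is likely that $\|\Xi z\|,\|\Xi'z\|\le C\sqrt d\,\|z\|$. By Eq. (B.1), it is likely that $\|\Xi'\|\le C\sqrt r$.

Given $\Xi'$ and unit vectors $a,b$, the variable $a^\top\Xi\Xi'^\top b$ is sub-Gaussian with scale $C\|\Xi'\|$. A union bound over two $1/4$-nets, each of size at most $9^d$, makes $\|\Xi\Xi'^\top\|\le C\sqrt{dr}$ likely.

Under the hypothesis, the last three terms therefore have total norm at most $\omega/4$. The leading singular value is then at least $3\omega/4$ and at most $\omega|u^\top x|/\|x\|+\omega/4$. ∎

### B.2 Proof of Theorem 3

We first check that $n\ge C_0\Phi$ implies
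$$
n\varepsilon^2s^2\max(s,\gamma^2)\ge C_0/2,\qquad n\gamma^2s\ge C_0. \tag{B.2}
$$
If $s=\bar\lambda$, this follows from the first two terms of $\Phi$. Otherwise $n<C_0N$, so the minimum in Eq. (1) is its second entry. Then $n\varepsilon^2s^2\gamma^2=n^3\gamma^6\varepsilon^2/N^2\ge C_0^3$, which implies both inequalities. Since $s\le\bar\lambda$, the quantities $n$, $n\lambda$, $n\gamma^2$ and $n\gamma^2\lambda$ are all at least $C_0$.

*Blocks.* Deal the annotators cyclically into three sets, in decreasing order of $\delta_j^2$. In each set the squared gaps sum to at least $\lambda/3$. Under a uniform assignment, block $k$ receives at least a third of the sum in set $k$ with probability at least $1/3$. These three events are independent.

So with probability at least $1/27$, all three blocks have $\|\delta_{\mathcal J}\|^2\ge\lambda/9$. Some assignment has this property except with probability $(26/27)^{125}<0.01$. Fix the first such assignment.

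*Weights.* We have $\mathbb Ey_i^2\ge3/8$ and $\mathbb E[\tilde g_iy_i]\ge2\gamma$. By Chebyshev's inequality, it is likely that each half of $y$ has squared norm at least $n/8$ and that $\tilde g^\top y\ge n\gamma$. Condition on such labels and scores.

For each block $\mathcal J$, let $\mathcal J'$ be the next block in cyclic order. The algorithm computes the weight vector as follows, setting it to zero if it is undefined.

- If $n<C_0N$, use Lemma B.2 with $h=\tilde g/\|\tilde g\|$. Then $\tau\ge\gamma\sqrt n$, so $\beta(w)^2\ge c\min(\lambda,n\gamma^2/N)$.
- If $n\ge C_0N$ and $n\ge K$, take a leading left singular vector of $D_{\mathcal J}^\top D_{\mathcal J'}$. Lemma B.3 applies with $z=y$, $d=K$ and $r=n$, because $n\lambda\ge\sqrt{C_0nK}$. It gives $\beta(w)^2\ge\lambda/36$.
- If $C_0N\le n<K$, apply Lemma B.3 to the upper and lower halves of $D_{\mathcal J'}$, with $z=\delta_{\mathcal J'}$, $d=n$ and $r=K$. The same inequality verifies its hypothesis. Pad the singular vector with zeros to obtain $h$. This vector is independent of $\Xi_{\mathcal J}$ and has $\tau^2\ge n/32$. Lemma B.2 gives $\beta(w)^2\ge c\min(\lambda,n/N)$.

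In every case, the three vectors of the fixed assignment satisfy $|\beta(w)|\ge b$, where $b=c\sqrt s\le1$.

*Selection and orientation.* Form $D$ and $\tilde g$ from the next $2n$ examples, and use the estimate $\tilde g^\top Dw/(2n)$. Its mean is $\gamma_*\beta(w)$, where $\gamma_*=\operatorname{Cov}(Y,G)\ge\gamma$. Its variance is at most $(1+\beta(w)^2)/n$. By Eq. (B.2) and Chebyshev's inequality, it is likely that all 375 candidates satisfy
$$
\Big|\frac{\tilde g^\top Dw}{2n\gamma_*}-\beta(w)\Big|\le\frac{b+|\beta(w)|}{10}.
$$
The fixed assignment then has all three absolute estimates at least $0.8\gamma_*b$, and hence so does the selected assignment. The display implies that each selected vector has $|\beta(w)|\ge b/2$, and that its estimate has the sign of $\beta(w)$. After orientation, $\beta(w_k)\ge b/2$ for $k=1,2,3$.

*Inversion.* Given $Y$, the three block statistics and $G$ are independent. The slope of $G$ is $\gamma_*/v\ge4\gamma$. The chosen views therefore have $s_1s_2s_3\ge cs^2\max(s,\gamma^2)$, and Eq. (B.2) allows us to apply Lemma B.1. Since $A$ is independent of $Z$ given $Y$, its conclusion is Eq. (4). ∎

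### B.3 Proposition 2 and the upper bound in Theorem 1

Each $R\in\{\widehat U,Z,1\}$ has $\mathbb ER^2\le C/s$. Let $\mathbb E_{n'}$ denote the sample mean. By Cauchy–Schwarz,
$$
\mathbb E\sum_\ell\big|(\mathbb E_{n'}-\mathbb E)[R\,\mathbf 1(Z\in B_\ell)]\big|\le\sqrt{M\,\mathbb ER^2/n'}.
$$
With probability at least $0.9$, all three sums are therefore at most $C\sqrt{M/(sn')}$. Eq. (4) also gives $\sum_\ell|\mathbb E[(\widehat U-Y)\mathbf 1(Z\in B_\ell)]|\le\varepsilon$. The evaluation bound follows.

For recalibration, let $p_\ell=P(Z\in B_\ell)$, and let $\hat g_\ell,g_\ell$ be the values of $\hat g,g_{\mathcal B}$ on $B_\ell$. The lemma on projected bin masses in Hanada and Futami (2026, Appendix E) is the deterministic inequality
$$
p_\ell|\hat g_\ell-g_\ell|\le|u_\ell-p_\ell g_\ell|+|q_\ell-p_\ell| ,
$$
which also covers empty bins. Summing it bounds $\mathbb E|\hat g(Z)-g_{\mathcal B}(Z)|$. This quantity bounds $\mathrm{ECE}(\hat g\circ f)$ by Jensen's inequality, which proves Proposition 2.

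By Eq. (B.2), $ns\varepsilon^2\ge1$. Taking $n'=CMn$ thus gives error at most $2\varepsilon$ with overall probability at least $0.8$. Replacing $\varepsilon$ by $\varepsilon/2$ multiplies $\Phi$ by at most 4. Hence $n^*\le CM\Phi$. ∎

### B.4 Upper bound in Theorem 2

Let $n\ge C_0(\varepsilon^{-2}+\Psi(N\log K))$, and now put $s=\min(1,n/(N\log K))$. The definition of $\Psi$ gives the first inequality in Eq. (B.2). It suffices to find three vectors of norm at most 1, supported on disjoint blocks, with $\beta(w)\ge c\sqrt s$. The inversion step and Appendix B.3 then apply unchanged.

Use one uniform assignment. For each block, $\|\delta_{\mathcal J}\|^2$ has mean $\|\delta\|^2/3$ and variance at most $\|\delta\|^2$. For large $\lambda_0$, all three blocks likely have $\|\delta_{\mathcal J}\|^2\ge\lambda/6$. It is also likely that $\|y\|\ge\sqrt n/2$.

Let $k=\lfloor c_1n\lambda/\log K\rfloor$ for a small constant $c_1$. Let $\hat w$ maximize $\|Dw\|$ over nonnegative vectors of norm at most 1 with at most $k$ nonzero entries, all in $\mathcal J$. Set
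$$
w=\tfrac12\big(\hat w+K^{-1/2}\mathbf 1_{\mathcal J}\big).
$$
Both summands have nonnegative slope, so it is enough that one of the two slopes be large.

*The $k$ largest gaps in $\mathcal J$ have squared sum at least $\lambda/12$.* Apply Eq. (B.1) with a union bound over at most $K^k$ supports. It is then likely that every feasible vector $w'$ has $\|\Xi w'\|\le\zeta$, where $\zeta=C\sqrt{n+k\log K}$. Comparing $\hat w$ with the normalized vector of these $k$ gaps gives
$$
\beta(\hat w)\ge\sqrt{\lambda/12}-2\zeta/\|y\|\ge\sqrt{\lambda/12}-C\sqrt{1+c_1\lambda}\ge1,
$$
provided $c_1$ is small and $\lambda_0$ is large.

*The remaining gaps have squared sum at least $\lambda/12$.* Each of them is at most $\|\delta_{\mathcal J}\|_1/(k+1)$, so $\|\delta_{\mathcal J}\|_1^2\ge(k+1)\lambda/12$. Hence
$$
\beta(K^{-1/2}\mathbf 1_{\mathcal J})^2\ge\frac{(k+1)\lambda}{12K}\ge\frac{c_1n}{12N\log K}.
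$$

One of these two cases holds, and in each $\beta(w)\ge c\sqrt s$. ∎
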